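# The Trade-off Between Constraints and Coefficients in Complete Symmetry Breaking for Ring Design Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring design models assign $n$ nodes to $m$ interchangeable rings through a binary matrix, and inequalities are commonly added to discard reindexed copies of a design. We ask what it costs to discard all of them. Consider $t$ linear inequalities in the assignment variables alone, with integer coefficients of absolute value at most $W$, that retain exactly one column permutation of every binary $n\times m$ matrix. The retained copy may be chosen by any rule. For each fixed $m\ge2$, we show that the trade-off between $t$ and $W$ has two regimes. If $\log t\le c\sqrt n$, then $W\ge2^{\Omega(n)}$. If $C\sqrt n\log^2n\le\log t\le n$, then the least attainable value of $\log(2W)$ is $n/\log t$, up to a factor $O(\log^4n)$. In particular, coefficients in $\{0,\pm1\}$ require $2^{\Omega(n)}$ inequalities, and the least possible product $tW$ lies between $2^{c\sqrt n}$ and $2^{C\sqrt n\log^2n}$. Every system that sorts the rings has $tW\ge2^{n-O(\log n)}$, so sorting is far from optimal. The lower bounds hold for every $m$, with absolute constants, if empty rings are placed last.

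*Subject classifications:* Integer programming, theory; model formulation.
*Other key words:* Symmetry breaking, SONET ring, hierarchical constraints, tournaments.

---

This paper concerns a modeling difficulty that arises whenever items are assigned to identical resources. In the synchronous optical network (SONET) design model of Sherali, Smith, and Lee (2000), a binary variable $x_{ik}$ records whether node $i$ is placed on ring $k$. Renumbering the rings turns one design into as many as $m!$ equivalent solutions, and a branch-and-bound search may have to examine each of them.

Those authors responded by imposing *hierarchies*, which order the rings by their numbers of nodes, by their sums of node indices, or by their sums of squared indices. The larger weights leave fewer ties. Yet the node-count hierarchy performed better in their experiments, which they tentatively attributed to its $\pm1$ coefficients. This raises a basic question. Can a manageable number of inequalities with small coefficients remove all of the symmetry, and if not, what is the best compromise?

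Sherali and Smith (2001) developed hierarchies into a general modeling technique. Much of the later work retains the lexicographically largest copy of each solution. This takes $m-1$ inequalities with exponential coefficients (Friedman 2007), or exponentially many inequalities with coefficients in $\{0,\pm1\}$ (Hojny and Pfetsch 2019). Kaibel and Pfetsch (2008) described the convex hull of the retained matrices when each row has at most one nonzero entry, a restriction that fails when a node may lie on several rings. Kaibel and Loos (2010) gave a compact description of the general case using auxiliary variables.

Without auxiliary variables, Kaibel and Weltge (2015) and Hojny (2021) proved lower bounds on the size and coefficients of integer formulations of a *given* set. A modeler who breaks symmetry is free to choose the set, so such bounds do not settle our question. That freedom was studied geometrically by Verschae, Villagra, and von Niederhäusern (2023). Anders, Brenner, and Rattan (2024) gave complexity-theoretic barriers to exploiting it when both rows and columns may be permuted.

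We prove unconditional bounds that allow every choice of representatives. For fixed $m$, they determine the best value of $\log(2W)$ to within polylogarithmic factors, except in a polylogarithmic window around $\log t=\sqrt n$. Across that window, the required coefficients fall from $2^{\Theta(n)}$ to $2^{O(\sqrt n\log^2n)}$. The results concern the size of formulations, and we make no claim about solver running times.

Several earlier ideas enter the proofs. For two rings, a bound $tW\ge2^{\Omega(\sqrt n)}$ can already be derived by the halving argument of Aho, Ullman, and Yannakakis (1983). A similar argument bounds the size of $\{0,1,*\}$ tournament codes (see van Lint 1985 and Collins, Shor, and Stembridge 1987). Our two lower bounds require different arguments. One uses a rescaling modeled on fractional cascading (Chazelle and Guibas 1986), and the other an exchange between two blocks in the spirit of the cube lemma of Shelah (1988). The row selection rule in our construction is related to a partial Boolean function of Balodis et al. (2023). Here the rule must succeed on every tie, which we arrange through Reed–Solomon parity checks.

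Section 1 formulates the problem and states the results. Section 2 passes from inequality systems to tournaments. Sections 3 and 4 prove the lower bounds, Section 5 gives the construction, and Section 6 concludes.

## 1. Problem Formulation

Let $n,m\ge2$ and write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $c,C$ denote positive absolute constants unless stated otherwise. A *design* is a matrix $X=(x_{ik})\in\{0,1\}^{n\times m}$, with columns $x^1,\dots,x^m$. Its *orbit* is the set of matrices obtained by permuting its columns.

A *$(t,W)$-system* consists of $t$ inequalities

$$\sum_{i,k}\alpha_{ik}x_{ik}\le\beta,$$

with integer coefficients $|\alpha_{ik}|\le W$ and arbitrary real right-hand sides. It *accepts* the designs that satisfy all of these inequalities. It is *complete* if it accepts exactly one member of every orbit. Thus, like a hierarchy, it is chosen without reference to the demand data. The standard example, with $t=m-1$ and $W=2^{n-1}$, is

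$$\sum_i2^{n-i}x_{ik}\ge\sum_i2^{n-i}x_{i,k+1}\qquad\forall k\in[m-1].\tag{1}$$

A system *sorts* if it accepts exactly the designs whose columns are nonincreasing in some fixed linear order on $\{0,1\}^n$. No such system is much smaller than (1).

**Proposition 1.** *If a $(t,W)$-system sorts, then $t(nW+1)\ge2^n-1$.*

**Proof.** Let the order be $u_0<u_1<\cdots$. For $1\le h<2^n$, the design $(u_{h-1},u_h,u_0,\dots,u_0)$ violates some inequality. The first column contributes one of at most $nW+1$ values to its left-hand side. If $h<h'$ gave the same inequality and the same value, then the sorted design $(u_{h'-1},u_h,u_0,\dots,u_0)$ would also violate it. ■

**Remark 1.** Suppose that $m\ge3$ and that a complete system repeats one set of two-ring constraints between every two consecutive rings. Then it sorts. Indeed, the orbits of $(x,\dots,x)$ and $(x,y,\dots,y)$ show that the permitted pairs form a reflexive relation containing exactly one of $(x,y)$ and $(y,x)$ for $x\ne y$. A cyclic triple $x,y,z$ would make both $(x,\dots,x,y,z)$ and $(y,z,x,\dots,x)$ acceptable.

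For a complete system, let $\kappa$ be the number of pairs $\{k,l\}$ such that some accepted design has $k$ and $l$ as its only nonzero columns. Always $1\le\kappa\le\binom m2$. We have $\kappa=1$ if $m=2$. We also have $\kappa=1$ if accepted designs have their empty rings last, as in any system that includes the node-count hierarchy.

**Theorem 1.** *Every complete $(t,W)$-system satisfies*

$$\log W\ge\frac{n}{2\kappa-1}-C\log(2t)\log(2tn).$$

**Theorem 2.** *Every complete $(t,W)$-system satisfies*

$$\log(2t)\,\log(2\kappa W)\ge\frac{cn}{\kappa}.$$

**Theorem 3.** *For every $\lambda\in[1,n]$, there is a complete $(t,W)$-system that places empty rings last and satisfies*

$$\log(2W)\le C\,\frac n\lambda\log^2n,\qquad \log t\le C\Big[m+\log m\Big(\lambda\log^2n+\frac n\lambda\log(mn)\Big)\Big].$$

Let $w_m(n,\tau)$ be the least value of $\log(2W)$ over complete systems having at most $2^\tau$ inequalities.

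**Corollary 1.** *Fix $m\ge2$. There are $c,C>0$, depending only on $m$, such that the following hold for all large $n$.*

*(a) If $\log m\le\tau\le c\sqrt n$, then $cn\le w_m(n,\tau)\le n$. Moreover, $w_2(n,\tau)=(1-o(1))n$ when $1\le\tau=o(\sqrt n)$.*

*(b) If $C\sqrt n\log^2n\le\tau\le n$, then $cn/\tau\le w_m(n,\tau)\le Cn\log^4n/\tau$.*

*(c) The minimum of $tW$ over complete systems lies between $2^{c\sqrt n}$ and $2^{C\sqrt n\log^2n}$.*

*(d) A complete system with $W=1$ has $t\ge2^{cn}$.*

**Proof.** Part (a) follows from Theorem 1 and (1). The remaining lower bounds follow from Theorem 2. For fixed $m$ and $\lambda\ge\sqrt n$, Theorem 3 gives $\log t=O(\lambda\log^2n)$. Take $\lambda$ proportional to $\tau/\log^2n$ for (b), and $\lambda=\sqrt n$ for (c). ■

**Remark 2.** The SONET model has side constraints, and one might require completeness only on the designs that satisfy them. If each ring is limited to $R\ge2$ nodes, then restricting to $R$ rows gives Theorems 1 and 2 with $R$ in place of $n$.

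Suppose instead that every node must lie on some ring. For $m=2$ the problem is then easy, since the inequalities $1-x_{i1}\le\sum_{h<i}(1-x_{h2})$, $i\in[n]$, suffice. For $m\ge3$, Theorems 1 and 2 persist with $m^3$ in place of $\kappa$. To see this, modify the proof of Proposition 2 below by making one of the unused columns all ones and reserving a second row in which the two varying columns are zero. There are at most $m^3$ placements of these three columns.

## 2. Reduction to Tournaments

A *tournament* has no loops and has exactly one of the arcs $x\to y$ and $y\to x$ for any two distinct vertices. A *$(K,t,V)$-tournament* is a tournament on a product $\Omega=\Omega_1\times\dots\times\Omega_K$ of finite sets such that, for all $x,y\in\Omega$,

$$x\to y\iff\sum_{j=1}^K\big(a_{ij}(x_j)+b_{ij}(y_j)\big)>c_i\ \text{ for some }i\in[t].\tag{2}$$

Here $c_i$ is real, and each of the real functions $a_{ij},b_{ij}$ on $\Omega_j$ takes at most $V$ values. We call the factors *blocks*.

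**Proposition 2.** *Suppose that a complete $(t,W)$-system is given. Let $Ks\le n-1$ and $V=sW+1$. Then there is a $(K,t,V)$-tournament with $\Omega_j\subseteq\{0,1\}^s$ and*

$$|\Omega|\ge\frac{2^{Ks}}{\kappa\,(tV^{2K})^{\kappa-1}}.$$

**Proof.** Divide the first $Ks$ rows into $K$ blocks of $s$ rows. Extend each $x\in\{0,1\}^{Ks}$ to a nonzero column $\hat x$ by appending a one and then zeros. For $k<l$, let $X^{kl}(x,y)$ have $\hat x$ in column $k$, $\hat y$ in column $l$, and zeros elsewhere. Only the $\kappa$ pairs counted in Section 1 can yield accepted designs.

For each $x$, exactly one of these pairs makes $X^{kl}(x,x)$ accepted. Label $x$ by this pair. For each of the other $\kappa-1$ pairs $k'<l'$, add to the label an inequality violated by $X^{k'l'}(x,x)$. Add also the $2K$ contributions to its left-hand side made by the blocks of columns $k'$ and $l'$. Each contribution has at most $V$ possible values, so there are at most $\kappa(tV^{2K})^{\kappa-1}$ labels.

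Choose a most frequent label, with pair $k<l$. Let $\Omega_j$ consist of the vectors that give all the recorded contributions in block $j$. Then $\Omega$ contains every vector with this label, and so has the stated size.

For all $x,y\in\Omega$, the design $X^{k'l'}(x,y)$ is rejected whenever $(k',l')\ne(k,l)$. By completeness, $X^{kl}(x,x)$ is accepted, and exactly one of $X^{kl}(x,y)$ and $X^{kl}(y,x)$ is accepted when $x\ne y$. Put $x\to y$ if $X^{kl}(x,y)$ is rejected. This is a tournament of the form (2). ■

## 3. Systems with Few Inequalities

Theorem 1 rests on the following bound. The essential point is that $\log V$ appears with coefficient one. A direct halving argument would multiply it by $\log t$.

**Proposition 3.** *Every $(1,t,V)$-tournament satisfies*

$$\log|\Omega|\le\log V+C\log(2t)\big(\log(2t)+\log\log(4V)\big).$$

**Proof.** We identify each vertex by one exactly specified threshold and $O(\log(2t))$ further thresholds, each of which is cheap to describe once the first is known.

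*Step 1: Levels.* Drop the block index, and list the values of $b_i$ in decreasing order. Let $r_i(y)\in[V]$ be the position of $b_i(y)$ in this list. Let $\ell_i(x)-1$ be the number of listed values exceeding $c_i-a_i(x)$. Then

$$x\to y\iff\ell_i(x)>r_i(y)\ \text{ for some }i.$$

A *level* is a pair $(i,\alpha)\in[t]\times[V]$. Write $(i,\alpha)\preceq(j,\beta)$ if every vertex $y$ with $r_i(y)\le\alpha$ has $\ell_j(y)\le\beta$. This relation is preserved by decreasing $\alpha$ or increasing $\beta$.

Any two levels, equal or not, are related in at least one direction. Otherwise there would be vertices $x,y$ with $r_i(y)\le\alpha<\ell_i(x)$ and $r_j(x)\le\beta<\ell_j(y)$, giving both $x\to y$ and $y\to x$.

A *signature* of $x$ is a set $\Sigma$ of levels such that

* $r_i(x)\le\alpha$ for every $(i,\alpha)\in\Sigma$, and
* for each $j\in[t]$, some $(i,\alpha)\in\Sigma$ satisfies $(i,\alpha)\preceq(j,r_j(x))$.

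If $x$ and $y$ share a signature, then $\ell_j(y)\le r_j(x)$ for all $j$, so $y\not\to x$. Likewise $x\not\to y$, and hence $x=y$. It therefore suffices to find a small family containing a signature of every vertex.

*Step 2: Comparable scales.* For $i<j$ and $\alpha\in[V]$, let $\beta_0(\alpha)$ count the $\beta\in[V]$ for which $(i,\alpha)\preceq(j,\beta)$ fails. These are the values $1,\dots,\beta_0(\alpha)$, and $\beta_0$ is nondecreasing. Set

$$\varphi_{ij}(\alpha)=\beta_0(\alpha)+\frac{\alpha}{V+1},$$

and extend piecewise linearly to an increasing bijection of $[0,V+1]$. Put $\varphi_{ji}=\varphi_{ij}^{-1}$ and $\varphi_{ii}=\mathrm{id}$. By Step 1, for all $i,j\in[t]$ and $\alpha,\beta\in[V]$,

$$\varphi_{ij}(\alpha)\le\beta\ \Longrightarrow\ (i,\alpha)\preceq(j,\beta).\tag{3}$$

Let $L=2t$, and define functions $g_i$ on $[0,V+1]$ by

$$g_i(\xi)=\xi+\frac1L\sum_{j=1}^tg_j(\varphi_{ij}(\xi)).\tag{4}$$

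The right-hand side is a contraction with factor $1/2$ in the supremum norm. Iterating it from the identity gives a continuous increasing solution, and each $g_i$ maps onto $[0,2V+2]$.

Every term in (4) is increasing. Hence the points of $g_i([V])$ are at least 1 apart, and the increasing maps

$$f_{ij}=g_j\circ\varphi_{ij}\circ g_i^{-1}$$

are $L$-Lipschitz. Also $f_{ji}=f_{ij}^{-1}$.

*Step 3: An anchor.* Fix a vertex $x$. Put $z_j=g_j(r_j(x))$, and define

$$\delta(i,j)=|z_j-f_{ij}(z_i)|,\qquad\Delta_v(j)=\min_{u\in[t]}|z_j-f_{uj}(f_{vu}(z_v))|.$$

The Lipschitz property gives

$$\delta(j,i)\le L\delta(i,j),\qquad\Delta_v(j)\le\delta(u,j)+L\delta(v,u).\tag{5}$$

Say that $i$ *precedes* $j$ if $f_{ij}(z_i)\le z_j$. Of any two indices, equal or not, one precedes the other. Say that $i$ *$v$-dominates* $j$ if

$$f_{ij}(z_i)\le z_j-\frac{\Delta_v(j)}{2L}.$$

If $i$ precedes $j$ without $v$-dominating it, then $\delta(i,j)<\Delta_v(j)/(2L)$.

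We claim that some $v$, which we call an *anchor*, has the following property: for every probability distribution on $[t]$, some index $v$-dominates a set of probability at least $1/16$.

Suppose not. For each $v$, choose a distribution $q_v$ under which every index $v$-dominates a set of probability less than $1/16$. Let $\theta_v$ be the least $\theta$ with $q_v\{j:\Delta_v(j)\le\theta\}\ge1/2$. Choose $v$ to minimize $\theta_v$, and write $\theta=\theta_v$.

Let $S=\{i:\Delta_v(i)\le\theta\}$. By averaging over pairs in $S$, some index $w$ precedes a subset of $S$ having $q_v$-probability at least $1/4$. Remove from this subset the indices that $w$ $v$-dominates. The remaining set $I$ satisfies

$$q_v(I)>3/16,\qquad\delta(w,i)<\theta/(2L)\quad\forall i\in I.$$

Each index $v$-dominates less than one third of $I$, as measured by $q_v$. By averaging again, some $i\in I$ is $v$-dominated by a set of indices having $q_w$-probability less than $1/3$. Fix this $i$. With $q_w$-probability greater than $1-1/3-1/16>1/2$, an index $j$ neither $v$-dominates $i$ nor is $w$-dominated by $i$. For such a $j$, apply (5) in one of two ways.

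* If $j$ precedes $i$, then $\delta(j,i)<\theta/(2L)$. Thus $\delta(i,j)<\theta/2$, and $\Delta_w(j)<\theta$.
* If $i$ precedes $j$, then $\delta(i,j)<\Delta_w(j)/2$. Thus $\Delta_w(j)<\Delta_w(j)/2+\theta/2$, and again $\Delta_w(j)<\theta$.

Hence $\theta_w<\theta$, contrary to the choice of $v$. This proves the claim.

*Step 4: Counting.* Let $v$ be an anchor for $x$. The level $(v,r_v(x))$ determines the points $o_{uj}=f_{uj}(f_{vu}(z_v))$. Define the *marks* for $j$ to be the following points, as $u$ ranges over $[t]$:

* the points of $g_j([V])$ at distance less than 1 from $o_{uj}$;
* the points $o_{uj}+q2^h$, for integers $q,h$ with $|q|\le4L$ and $1/(4L)\le2^h\le2V+2$.

For every $j$, some mark $\zeta$ satisfies

$$z_j-\frac{\Delta_v(j)}{2L}\le\zeta\le z_j.\tag{6}$$

To see this, take $u$ attaining $\Delta_v(j)$. If $\Delta_v(j)<1$, then $z_j$ itself is a mark. Otherwise choose $h$ with $2^h\le\Delta_v(j)/(2L)<2^{h+1}$, and take $q=\lfloor(z_j-o_{uj})/2^h\rfloor$.

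For each $i,j$ and each mark $\zeta$ for $j$, take the largest $\alpha\in[V]$ with $f_{ij}(g_i(\alpha))\le\zeta$, if there is one. Call $(i,\alpha)$ a *candidate*. There are $O(t^4\log(4tV))$ candidates, and they depend on $x$ only through the level $(v,r_v(x))$. If $i$ $v$-dominates $j$, then (6) and (3) give a candidate $(i,\alpha)$ with

$$\alpha\ge r_i(x),\qquad(i,\alpha)\preceq(j,r_j(x)).$$

By monotonicity, the smallest candidate $(i,\alpha)$ with $\alpha\ge r_i(x)$ serves every $j$ that $i$ $v$-dominates.

Apply the anchor property repeatedly to the uniform distribution on the indices not yet dominated. This yields at most $16\ln t+1$ indices that together $v$-dominate $[t]$. Hence $x$ has a signature consisting of at most that many candidates. There are $tV$ choices for the anchor level, so

$$|\Omega|\le tV\,\big(O(t^4\log(4tV))\big)^{16\ln t+1}.$$

Taking logarithms completes the proof. ■

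**Proof of Theorem 1.** We may assume $W\le2^n$. Apply Proposition 2 with $K=1$ and $s=n-1$, so that $V\le nW$ and $\log\log(4V)=O(\log n)$. Proposition 3 then gives

$$n-1\le(2\kappa-1)\log V+\log\kappa+(\kappa-1)\log t+O\big(\log(2t)\log(2tn)\big).$$

Divide by $2\kappa-1$ and use $\log V\le\log W+\log n$. ■

## 4. Systems with Small Coefficients

Proposition 3 gives no information once $\log t$ is a large multiple of $\sqrt n$. To go beyond that point, we use the additivity of (2) across many blocks.

**Proposition 4.** *There is an absolute constant $C_0\ge1$ such that no $(K,t,V)$-tournament has both $K\ge C_0\log(2t)$ and $|\Omega_j|\ge4V^{90}$ for all $j$.*

**Proof.** Suppose that such a tournament exists, with $C_0$ large.

*Step 1: A base vertex.* Relative to a vertex $x$, a *move* $e=(j,u)$ replaces $x_j$ by an element $u\ne x_j$ of $\Omega_j$. For inequality $i$, let

$$\alpha=a_{ij}(u)-a_{ij}(x_j),\qquad\beta=b_{ij}(u)-b_{ij}(x_j).$$

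Define the *size* and the *gain* of the move by

$$\sigma_i(e)=\max\{|\alpha|,|\beta|\},\qquad\gamma_i(e)=\max\{\alpha,\beta\}.$$

The move is *favorable* for $i$ if $\gamma_i(e)=\sigma_i(e)$. Interchanging $u$ and $x_j$ preserves the size, and at least one of the two directions is favorable.

A *type* is a tuple $D\in[t]^{45}$. For each $D$ and $j$, partition $\Omega_j$ according to the values of the 90 functions $a_{ij},b_{ij}$ with $i$ in $D$. Pair up the elements within each class in a fixed way. At most $V^{90}\le|\Omega_j|/4$ elements remain unpaired. The *moves of $D$* replace one paired coordinate $x_j$ by its partner. They lie in distinct blocks and have size zero for every $i$ in $D$.

Put $h=\lceil K/20\rceil$. We claim that $x$ can be chosen so that, for all $D$ and all $i\in[t]$:

(i) $D$ has at least $K/2$ moves;

(ii) at least four of the $h$ moves of $D$ with largest $\sigma_i$ are favorable for $i$, where ties are broken by block index.

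Choose $x$ uniformly at random. By Hoeffding's inequality, (i) fails for a given $D$ with probability at most $e^{-K/8}$. Now condition on the pair or singleton containing each $x_j$, and suppose that (i) holds. The $h$ blocks in (ii) are then determined. Their moves are favorable independently, each with probability at least $1/2$, so (ii) fails with probability at most $(h+1)^32^{-h}$. A union bound over the $t^{46}$ choices of $(D,i)$ proves the claim for large $C_0$. Fix such an $x$.

*Step 2: Comparing moves.* For each move $e$, there is an arc in one direction between $x$ and the moved vertex. Choose an inequality $\iota(e)$ that gives this arc in (2).

For moves $e,e'$ in different blocks, write $e\triangleright e'$ if there do **not** exist four moves $f$, in four distinct blocks, each satisfying

$$\sigma_{\iota(e)}(f)=0,\qquad\gamma_{\iota(e')}(f)\ge\sigma_{\iota(e')}(e).$$

We claim that $e\triangleright e'$ or $e'\triangleright e$. Suppose that neither holds, and put $i=\iota(e)$ and $i'=\iota(e')$. We can then choose moves $f,f'$ such that $e,e',f,f'$ lie in four different blocks and

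$$\sigma_{i'}(f)=0,\quad\gamma_i(f)\ge\sigma_i(e'),\qquad\sigma_i(f')=0,\quad\gamma_{i'}(f')\ge\sigma_{i'}(e).$$

Start with two copies $y,y'$ of $x$. Apply $e$ to one of them so that, on its own, it would give $y\to y'$ through $i$. Apply $e'$ to one of them so that, on its own, it would give $y'\to y$ through $i'$. The move $e'$ lowers the left-hand side of inequality $i$ at $(y,y')$ by at most $\sigma_i(e')$. Similarly, $e$ lowers that of $i'$ at $(y',y)$ by at most $\sigma_{i'}(e)$.

Now apply $f$ to whichever of $y,y'$ realizes its gain for $i$ at $(y,y')$. This repairs the first loss and does not affect $i'$. Apply $f'$ in the same way to repair the second loss. The resulting vertices satisfy both $y\to y'$ and $y'\to y$, a contradiction.

We also have the following consequence of Step 1:

$$\begin{gathered}\text{if }e\triangleright e'\text{ and }\iota(e)\text{ occurs in }D,\text{ then at most one tenth}\\ \text{of the moves }f\text{ of }D\text{ have }\sigma_{\iota(e')}(f)\ge\sigma_{\iota(e')}(e).\end{gathered}\tag{7}$$

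Indeed, if $h$ of them did, then (ii) would supply four moves contradicting $e\triangleright e'$. So fewer than $K/20$ do, and (i) gives (7).

*Step 3: An equilibrium.* For a probability distribution $\nu$ on types, a *$\nu$-move* is obtained by drawing $D$ from $\nu$ and then drawing a uniform move of $D$. Given $e'$, define

$$\operatorname{val}(e)=\begin{cases}\sigma_{\iota(e')}(e)&\text{if }e\triangleright e',\\ \infty&\text{otherwise.}\end{cases}$$

Let $e',e_1,\dots,e_5$ be independent $\nu$-moves, and let $f$ be an independent uniform move of $D$. Put

$$U(D,\nu)=\Pr\Big[\sigma_{\iota(e')}(f)\ge\min_{1\le r\le5}\operatorname{val}(e_r)\Big].$$

This is a polynomial in $\nu$. Associate with $\nu$ the set of distributions supported on the minimizers of $U(\cdot,\nu)$. This correspondence has a closed graph and nonempty convex values. By the fixed point theorem of Kakutani (1941), some $\nu$ belongs to its own image. For this $\nu$,

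$$\min_DU(D,\nu)=\sum_D\nu(D)\,U(D,\nu).\tag{8}$$

On the right-hand side of (8), $f$ is simply another independent $\nu$-move. By (i), it shares a block with $e'$ with probability at most $2/K$. By Step 2 and symmetry, $\operatorname{val}(f)$ is therefore finite with probability at least $1/2-1/K$. It is strictly smaller than all five values $\operatorname{val}(e_r)$ with probability at most $1/6$. Thus the right-hand side of (8) is at least $1/3-1/K$, which exceeds $1/5$.

To bound the left-hand side, draw 45 further independent $\nu$-moves $e_6,\dots,e_{50}$, and set

$$D^*=(\iota(e_6),\dots,\iota(e_{50})).$$

By exchangeability, the event

$$\min_{r\le5}\operatorname{val}(e_r)<\min_{r\ge6}\operatorname{val}(e_r)$$

has probability at most $5/50$. Outside this event, the event defining $U(D^*,\nu)$ requires the second minimum to be finite and at most $\sigma_{\iota(e')}(f)$. Apply (7) to a move attaining that minimum. It shows that this happens with conditional probability at most $1/10$.

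Hence the expectation of $U(D^*,\nu)$ is at most $1/5$, and so is the left-hand side of (8). This contradiction completes the proof. ■

**Proof of Theorem 2.** Put

$$K=2\lceil C_0\log(2t)\rceil,\qquad s=\lceil C_1\kappa\log(2\kappa W)\rceil,\qquad V=sW+1.$$

For a sufficiently large absolute constant $C_1$, we have $2^s\ge4^{\kappa+1}V^{4\kappa+86}$.

Suppose that $Ks\le n-1$, and apply Proposition 2. Each ratio $2^s/|\Omega_j|$ is at least 1, and the product of these ratios is at most $\kappa(tV^{2K})^{\kappa-1}$. Hence at least $K/2$ blocks satisfy

$$\frac{2^s}{|\Omega_j|}\le(\kappa t^{\kappa-1})^{2/K}V^{4(\kappa-1)}\le4^\kappa V^{4\kappa-4}.$$

These blocks have $|\Omega_j|\ge4V^{90}$. Fix an arbitrary element in every other block, and absorb its contributions into the constants $c_i$. The resulting tournament contradicts Proposition 4. Thus $n\le Ks$, which proves the theorem. ■

## 5. A Complete System of Subexponential Size

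By Proposition 1, a small system cannot sort. We first impose a hierarchy under which distinct tied columns differ in many rows. We then break each tie at a row whose choice can be verified from few rows of the design.

Round $\lambda$ down to a power of two. Let $N<2n$ be the least power of two that is at least $n$, and regard rows $n+1,\dots,N$ as identically zero. A *segment* is an interval of at least $\lambda$ rows obtained by repeatedly halving $[N]$, including $[N]$ itself.

### 5.1 A Hierarchy of Power Sums

The node count, the sum of indices, and the sum of squared indices are the first three power sums of a ring. We use more of them, reduced modulo a prime, on every segment.

**Proposition 5.** *There is a positive integer vector $p$, whose entries have sum $P$ with $\log P=O((n/\lambda)\log^2n)$, that has the following property. If $x,y\in\{0,1\}^n$ and $p\cdot x=p\cdot y$, then in every segment $J$ the vectors either agree or differ in more than $|J|/\lambda$ rows.*

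**Proof.** Choose a prime $q$ with $N<q\le2N$. For every segment $J$ and every integer $0\le h<|J|/\lambda$, consider the form

$$\sum_{i\in J}(i^h\bmod q)\,x_i.$$

There are $O((n/\lambda)\log n)$ such forms, each with values in $[0,Nq)$. Let $p\cdot x$ be the integer having these values as its digits in base $Nq$. The forms with $h=0$ make every entry of $p$ positive, and $P$ has the stated size.

If $p\cdot x=p\cdot y$, then every form vanishes on $x-y$. Suppose that $x-y$ has $d$ nonzero entries in $J$, where $1\le d\le|J|/\lambda$. The first $d$ forms on $J$ give a nonsingular Vandermonde system modulo $q$. These entries must then vanish modulo $q$, although they equal $\pm1$. ■

Call columns *tied* if they have the same value of $p\cdot x$.

### 5.2 Selecting a Row

For each segment of size $2s$ with $s\ge\lambda$, call its halves $J_1$ and $J_2$, and put $d=s/\lambda$. Give each row of $J_1$ a set of at most $\Delta=\lceil3\lambda\ln N\rceil$ *neighbors* in $J_2$, so that

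$$\text{for every }d\text{-subset }A\subseteq J_2,\text{ fewer than }d\text{ rows of }J_1\text{ have no neighbor in }A.\tag{9}$$

Such a choice exists. If each row draws $\Delta$ independent uniform neighbors, it misses a given $A$ with probability at most $N^{-3}$. Hence (9) fails with probability at most $s^{2d}N^{-3d}<1$.

Let $S$ be a set of column positions whose columns are not all equal. A row is *active* if it is not constant on $S$. Select a row $\rho(S)$ as follows.

**Step 1.** Start with the segment $[N]$.

**Step 2.** If the current segment has size $\lambda$, return its first active row.

**Step 3.** Otherwise, move to $J_1$ if some active row of $J_1$ has no active neighbor in $J_2$, and move to $J_2$ if not. Return to Step 2.

The current segment always contains an active row. Indeed, if $J_2$ has none, then every active row of $J_1$ passes the test in Step 3.

A *pattern* is a partial assignment of values to the entries of a design. A design *matches* a pattern if it has those values.

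**Proposition 6.** *For each $S$, there is a family of at most $F$ patterns, where*

$$\log F=O\big(\lambda\log^2n+(n/\lambda)\log(mn)\big),$$

*with the following properties. Every design whose columns in $S$ are tied and not all equal matches a pattern in the family. For each pattern, all designs matching it have an active row and the same value of $\rho(S)$.*

**Proof.** A row can be certified active by specifying a zero and a one in it, in at most $m^2$ ways. It can be certified constant by specifying its entries on $S$, in two ways. Follow the selection procedure on a design whose columns in $S$ are tied, and record the following information.

For a move to $J_1$, certify one active row of $J_1$ and certify that all of its neighbors are constant. There are at most $Nm^22^\Delta$ possibilities.

For a move to $J_2$, note that $J_2$ contains an active row. By Proposition 5, it contains at least $d$ of them. Certify a set $A$ of $d$ active rows in $J_2$. By (9), fewer than $d$ rows of $J_1$ have no neighbor in $A$. Each of these is constant or has an active neighbor, because the test in Step 3 failed. Certify this fact for each of them. There are at most $(Nm^2+2)^{2d}$ possibilities.

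In the final segment, certify the selected row active and the preceding rows constant. There are at most $\lambda m^22^\lambda$ possibilities.

The recorded entries force the same decisions in every design that matches them. There are at most $\log N$ moves, and their values of $d$ sum to less than $N/\lambda$. Multiplying the numbers of possibilities gives the bound. ■

### 5.3 The Inequalities

Define the *leader* of a nonempty set $S$ of positions by the following process. While the columns in $S$ are not all equal, split $S$ according to the entries in row $\rho(S)$ and retain the smaller part. If the two parts have equal size, retain the one with entry 1. The leader is the column vector that remains.

The process takes at most $\log m$ rounds, and the leader depends only on the multiset of columns. A position is discarded if and only if its column differs from the leader.

Call a design *canonical* if

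$$p\cdot x^1\ge p\cdot x^2\ge\dots\ge p\cdot x^m\tag{10}$$

and the following condition holds: whenever $a$ is the first position of a maximal group of tied columns and $e$ belongs to that group, $x^e$ is the leader of $\{a,\dots,e\}$.

Every orbit has exactly one canonical design. Condition (10) fixes the order of the groups. Within a group, the last column must be the leader, the preceding one must be the leader of what remains, and so on. Since $p$ is positive, empty rings come last.

**Proof of Theorem 3.** Fix $a<e$. Consider any design whose columns $a,\dots,e$ are tied and in which $x^e$ is not their leader. Run the leader process on $\{a,\dots,e\}$ until position $e$ is discarded. In each round, record a pattern from Proposition 6 for the current set $S$, together with all entries of row $\rho(S)$ on $S$.

Let $\mathcal P_{ae}$ be the family of combined patterns obtained in this way. In every design matching one of them, the leader process discards $e$. The sizes of the successive sets sum to at most $2m$, so

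$$|\mathcal P_{ae}|\le m\,2^{2m}F^{\log m}.$$

For a pattern $\pi$, let $\mu_\pi(X)$ count the entries in which $X$ disagrees with $\pi$. This is an affine function with coefficients in $\{0,\pm1\}$. Our system consists of (10) and the inequalities

$$p\cdot x^{a-1}-p\cdot x^a\le(P+1)\big(\mu_\pi(X)+p\cdot x^a-p\cdot x^e\big)\qquad\forall a<e,\ \pi\in\mathcal P_{ae},\tag{11}$$

where $p\cdot x^0$ stands for the constant $P+1$.

Suppose that (10) holds. The left-hand side of (11) is then an integer between 0 and $P+1$. It is positive exactly when $a$ starts a group. The expression in parentheses is a nonnegative integer. It is zero exactly when $X$ matches $\pi$ and columns $a,\dots,e$ are tied.

Consequently, some inequality (11) is violated if and only if, for some $a$ that starts a group and some $e$ in that group, $x^e$ is not the leader of $\{a,\dots,e\}$. The system therefore accepts precisely the canonical designs.

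Its coefficients are $O(P^2)$, and it has at most $m+m^32^{2m}F^{\log m}$ inequalities. Propositions 5 and 6 give the stated bounds. ■

## 6. Summary and Conclusions

We have studied the removal of all ring symmetry by inequalities that use only the assignment variables and are valid for all binary designs. For a fixed number of rings, no choice of representatives permits both polynomially many inequalities and polynomial coefficients. Indeed, the coefficients must remain exponential in $n$ until the number of inequalities reaches $2^{\Omega(\sqrt n)}$. Slightly beyond that point, systems that do not sort the rings attain $\log t\cdot\log(2W)=O(n\log^4n)$, and no complete system does better than $\Omega(n)$.

The lower bounds apply to any number of rings when empty rings are placed last. A modeler who starts from the node-count hierarchy and wants a compact model with small coefficients must therefore accept some remaining symmetry, introduce auxiliary variables, or exploit restrictions particular to the instance.

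Three matters are left open. The logarithmic gaps remain, including the exact location of the transition. Our construction carries a factor $2^{O(m)}$, so it gives no subexponential bound when $m$ is proportional to $n$. Finally, when $m$ is large and empty rings may occupy arbitrary positions, our lower bounds weaken, and we do not know whether those positions can be used to obtain smaller systems.
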